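# How Many Routes Does a Population Use? Timing and Route Selection with Evenly Spaced Territories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Liu showed that two migrants with the same marginal travel cost select the same route. We ask how many routes $N$ such migrants use. We solve the $N$-agent $n$-route game for evenly spaced territory qualities and generic costs, under an explicit condition on the agents' strengths. The condition holds on an open set that comes arbitrarily close to equal strengths. In this setting, for small $\epsilon$, all subgame perfect $\epsilon$-equilibria have the same flocks and routes. These are given by a greedy rule, and the limiting arrival times have a closed form. However large $N$ and $n$ are, at most three flock sizes and at most three routes occur, and seven agents can use three routes. The constant three comes from the reciprocal relation between a route's travel cost and its risk. Without that relation, the sharp bound is $\log_2(N+1)$.

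## I. Introduction

A migrant can lower its predation risk by taking a difficult route or by traveling in company. The two protections are substitutes, so a large flock can afford an easy route that a lone traveler would avoid. Individuals who agree completely about the cost of every route may therefore take different ones, because competition for territories has divided them into flocks of different sizes.

Sequential models of this competition go back to Kokko [1], where each agent arrives just early enough to deter the next. Wang, DuBay and Liu [2] added the benefit of flocking to an $N$-agent timing game. Wang, Moharrami and Liu [3] studied two agents who count as a flock when they arrive within a time window. Routes were introduced by Wang and Liu [4], who analyzed two agents and found that they choose the same route when their marginal travel costs agree.

In this paper we ask what becomes of that conclusion in a population of any size. Every flock size has its own best route, so one might expect the number of routes in use to grow with the population. We show that it is at most three, provided that territories are evenly spaced, costs are generic, and strengths satisfy condition (C) below. The spacing of the territories is arbitrary, so the result covers the whole range between a single flock and solitary travel. It rests on two facts. First, the equilibrium divides the population greedily into flocks of certain *stable* sizes. Second, the stable sizes can have a gap, but never two.

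Several of our tools have precedents. Recursive decompositions of a population appear in the coalition formation games of Bloch [5] and Ray and Vohra [6], and a greedy rule gives the equilibrium of sequential cost sharing in [7]. The backward induction by which followers join a leader is that of Farrell and Saloner [8]. Morelli and Park [9] study a related tradeoff between the power of a coalition and one's rank in it. Our arrival times extend the deterrence times of [1], [4], and have the form of prices in a position auction [10]. The difficulty here is that flocks affect each other. A leader must keep its own followers while deterring later flocks, and a deviating agent may join any group announced earlier.

Section II sets up the game. Section III finds the stable sizes, the equilibrium and the number of routes. Section IV compares the results with [4] and examines the assumptions, and Section V concludes. Full proofs are in the Appendix.

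## II. Game Model and Preliminaries

We use the model of [4] with agents $1,\dots,N$ of strengths $\beta_1>\dots>\beta_N>0$, and routes $1,\dots,n$ of difficulties $1\le\delta_1<\dots<\delta_n$. Agent $i$ selects an arrival time $t_i\in\mathbb R$ and a route $x_i$. A *flock* is a maximal set of agents with the same time and route. We write $k_i$ for the size of the flock of agent $i$.

### A. Assumptions

(1) Order of play: agents commit to their choices in the order $1,\dots,N$, each observing all earlier choices.

(2) Ranking: agents are ranked by arrival time, and ties favor the stronger agent. The agent of rank $j$ obtains a territory of quality $E_j$.

(3) Common marginal cost: all agents have the same $c_o>0$, as in the main analysis of [4].

(4) Evenly spaced territories: $E_j-E_{j+1}=a>0$ for all $j<N$. For two agents this is no restriction.

### B. The utility function

Let $\rho_i$ be the rank of agent $i$. Its utility is its benefit $E_{\rho_i}$, less its travel cost and its risk:
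$$
u_i=E_{\rho_i}-\frac{(t_i-t_o)^2}{\beta_i}-\ell(k_i,x_i),\qquad \ell(k,x)=c_o\delta_x+\frac{r}{k\delta_x}.
$$
Here $t_o$ is the cheapest arrival time and $r>0$ is the nominal risk.

In continuous time, an agent who wants to arrive just ahead of another has no best response. We therefore use *subgame perfect $\epsilon$-equilibria* ($\epsilon$-SPEs). These are pure strategy profiles in which, after every history, the agent to move cannot gain more than $\epsilon$ by changing its action. Utilities are bounded above, so backward induction gives an $\epsilon$-SPE for every $\epsilon>0$.

## III. Equilibrium Analysis

We first identify the flock sizes that can hold together. We then solve the game and count the routes.

### A. Stable flock sizes

Define
$$
\varphi(k,x)=ak+\ell(k,x),\qquad \varphi(k)=\min_x\varphi(k,x).
$$
This is the cost borne by the last member of a flock, apart from timing and from the agents ahead of the flock. Call $k\ge1$ *stable* if $\varphi(k)<\varphi(k')$ for all $1\le k'<k$. Thus $k$ is stable when the last $k'$ members would always lose by leaving together and arriving just ahead of the others.

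**Proposition 1.** *The set of stable sizes is either $\{1,\dots,u\}$, or $\{1,\dots,u\}\cup\{v',\dots,v\}$ with $u+2\le v'\le v$. With a single route, only the first form occurs.*

*Proof Sketch:* At the end of a run of stable sizes, one more member saves each traveler about $a$ in risk. This nearly determines the difficulty of the route in use. Comparing the routes at the ends of two runs bounds $c_or$ from above. Under that bound, a still easier route saves too little travel cost to start a third run.

From now on we assume genericity.

**(G)** For each $M\le N$, the function $\varphi(k,x)$ has a unique minimizer among the pairs with $k\le M$.

This excludes only values of $(a,c_o,r)$ on finitely many planes. The minimizer is $(m,x(m))$, where $m$ is the largest stable size not exceeding $M$ and $x(m)$ is its best route.

The *greedy partition* is built from the weak end of the population. While $M>0$ agents remain, remove the weakest $m$ of them as a block, where $m$ is the largest stable size not exceeding $M$. List the resulting blocks from strongest to weakest as
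$$
B_b=\{N_{b-1}+1,\dots,N_b\},\qquad 0=N_0<N_1<\dots<N_q=N,
$$
and put $m_b=|B_b|$. The partition does not depend on the values of the strengths.

**Proposition 2.** *We have $m_1\le\dots\le m_q$ and $\delta_{x(m_1)}\ge\dots\ge\delta_{x(m_q)}$. Every block other than $B_1$ has size $u$ or, if there is a second run, size $v$.*

*Proof Sketch:* A block that leaves some agents over could not be enlarged by one, so its size ends a run.

### B. The $N$-agent $n$-route game

Let $\gamma_b>0$ be the difference between the two smallest values of $\varphi(k,x)$ over pairs with $k\le N_b$. If there is only one such pair, let $\gamma_b=\infty$. Put $\beta_{N+1}=0$. Our condition on strengths is the following.

**(C)** For $b=1,\dots,q$,
$$
N_{b-1}\left(\frac{\beta_{N_{b-1}+1}}{\beta_{N_b}}-1\right)<\min\left\{\frac{\gamma_b}{a},\;1-\frac{\beta_{N_b+1}}{\beta_{N_b}}\right\}.
$$

It asks that the spread of strengths within a block be small, both relative to the margin $\gamma_b$ and relative to the drop to the next block. It is automatic for $B_1$ and for blocks of one agent. Proposition 3 shows that it can always be met.

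**Theorem 1.** *Assume (1)–(4), (G) and (C). For all sufficiently small $\epsilon>0$, the outcome of every $\epsilon$-SPE is as follows.*

1. *The flocks are exactly $B_1,\dots,B_q$, and they arrive in this order at distinct times.*
2. *Flock $B_b$ takes route $x(m_b)$.*
3. *Flock $B_b$ arrives at time $T_b+O(\sqrt\epsilon)$, where*
$$
T_b=t_o-\sqrt{a\sum_{c=b}^{q-1}m_c\,\beta_{N_c+1}}.
$$

*Proof Sketch:* We show by backward induction that each block forms a flock of its own after every history of the earlier blocks. A group of $k$ agents must either arrive early enough to deter the later flocks or be overtaken. The later flocks are at least as large, so deterrence is cheaper. It must offset the $ak$ that the next leader would gain by overtaking. As a result, even the first member of a flock compares sizes and routes through $\varphi(k,x)$. We find a time at which the leader of a block deters all later blocks, and (C) ensures that its own block follows it there. A matching lower bound on the leader's cost excludes every other outcome.

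**Corollary 1.** *Under the hypotheses of Theorem 1, at most three flock sizes and at most three routes occur, for every $N$ and $n$. Under these hypotheses, three routes can occur with seven agents, but not with fewer.*

For an example, take $a=1$, $c_o=0.6$, $r=45$ and $(\delta_1,\delta_2,\delta_3)=(3,8,9)$. The values of $\varphi(k,x)$ are as follows, and each row keeps increasing for $k\ge5$.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| Route 1 | 17.8 | 11.3 | 9.8 | **9.55** | 9.8 |
| Route 2 | 11.425 | **9.6125** | 9.675 | 10.20625 | 10.925 |
| Route 3 | **11.4** | 9.9 | 10.066… | 10.65 | 11.4 |

The stable sizes are $1$, $2$ and $4$. For $N=7$ the blocks are $\{1\}$, $\{2,3\}$ and $\{4,5,6,7\}$, with $\gamma_2=\gamma_3=1/16$. The strengths $(4,\,2.1,\,2,\,1.02,\,1.015,\,1.01,\,1)$ satisfy (C). In the limit $\epsilon\to0$:

- Agent 1 travels alone on the hardest route and arrives at $t_o-\sqrt{4.14}$.
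- Agents 2 and 3 share the middle route and arrive at $t_o-\sqrt{2.04}$.
- The other four share the easiest route and arrive at $t_o$.

## IV. Discussion

We compare our results with the two-agent game, examine the roles of the strengths and the route costs, and then return to migration.

### A. Comparison with the two-agent game [4]

For $N=2$, condition (C) always holds. Size 2 is stable exactly when
$$
E_1-E_2<\min_x\ell(1,x)-\min_x\ell(2,x).
$$
With two routes, this gives the thresholds in Theorem 1 of [4], apart from the boundary cases. When the agents separate, $T_1$ is the time $t_o-\sqrt{(E_1-E_2)\beta_2}$ found there.

For $n=1$ the game is that of [2], which we know through the accounts in [3], [4]. Our statements for one route may overlap with that work. A gap in the stable sizes requires at least two routes.

### B. The role of strengths and marginal costs

Condition (C) does not require the agents to come in classes that match the blocks. One family of nearly equal strengths works for every partition.

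**Proposition 3.** *Assume (1)–(4) and (G), and fix $\beta>0$.*

1. *The strengths $\beta_i=\beta(1-\xi^{N+1-i})$ satisfy (C) for all small $\xi>0$.*
2. *Suppose all strengths equal $\beta$, and ties in arrival favor the earlier mover. Then for every $\epsilon>0$ some $\epsilon$-SPE has the flocks and routes of Theorem 1.*

We do not claim uniqueness for equal strengths. Condition (C) is also a real restriction. For instance, it fails for strengths in arithmetic progression if some block other than the first and last has two or more members. We do not know whether the three-route bound holds for all strengths. The gap in the stable sizes, however, is visible for all strengths.

**Proposition 4.** *Assume (1)–(4) and (G). Let $\beta_1>\dots>\beta_N$ be arbitrary, and let $\epsilon$ be sufficiently small.*

1. *If $N$ is stable, every $\epsilon$-SPE has a single flock.*
2. *If $N$ is not stable and the stable sizes below $N$ form one run, no $\epsilon$-SPE has a single flock.*

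With the costs of the example, whatever the strengths, two agents travel together, three split up, and four travel together again.

The flocks and routes of Theorem 1 also survive small violations of assumptions (3) and (4). Small changes in the $E_j$ and in the individual marginal costs change all utilities uniformly by at most some small $\zeta$. An $\epsilon$-SPE of the changed game is then an $(\epsilon+2\zeta)$-SPE of the original one.

In particular, no two flocks arrive together in these games. This bears on the "neutrality" state of [4, Sec. IV-B], in which two agents with different marginal costs arrive together by different routes. That state is not an $\epsilon$-SPE outcome for any marginal costs when $\epsilon<E_1-E_2$. Agent 2 could keep its route, arrive slightly earlier, and gain almost $E_1-E_2$.

### C. The role of the route tradeoff

The proofs of Theorem 1 and Proposition 3 work for any nonnegative function $\ell$. Proposition 1, in contrast, uses the fact that travel cost times solitary risk equals $c_or$ on every route. This is where the constant three comes from.

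**Proposition 5.** *Let $\ell(k,x)=C_x+Q_x/k$ with arbitrary positive $C_x$ and $Q_x$. Under the hypotheses of Theorem 1, at most $\log_2(N+1)$ routes are used. For every $n$, there is such a game with $N=2^n-1$ agents in which all $n$ routes are used.*

### D. Interpretation in the context of bird migration

Within the range of Theorem 1, earlier flocks are no larger than later ones, and their routes are no easier. Fewer than $m_q$ agents travel outside the route of the last flock. Thus the population consists of a main stream on one route, possibly preceded by a few strong individuals on at most two harder routes.

Strength plays no part in the cost of a route here. It affects route choice only through flock size. An observed difference between the routes of strong and weak birds therefore need not reflect a difference in their ability to fly those routes.

## V. Conclusion

We solved the $N$-agent timing and route selection game for evenly spaced territories, a common marginal cost, generic parameters, and strengths satisfying (C). The population divides greedily into flocks of stable sizes. These sizes form at most two runs, so at most three routes are used. The main open question is whether this bound holds without (C).

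## Appendix

### Proof of Proposition 1

Size 1 is stable. Since $\varphi(k)>ak$, only finitely many sizes are stable.

Put $K=c_or/a^2$ and describe route $x$ by $R=r/(a\delta_x)$. Then $\varphi(k,x)/a$ equals
$$
\psi(k,R)=k+\frac KR+\frac Rk.
$$
Let $R_k$ describe an optimal route for size $k$. We use two observations.

- If $k\ge2$ is stable, then $\psi(k,R_k)<\psi(k-1,R_k)$, so $R_k>k(k-1)$.
- If $k$ is stable and $k+1$ is not, then $\varphi(k+1)\ge\varphi(k)$. Hence $\psi(k+1,R_k)\ge\psi(k,R_k)$, so $R_k\le k(k+1)$.

With one route, these observations already exclude a second run.

Suppose there are three runs. Let $u$ and $v$ end the first two, and let $w$ lie in the third. Then $v\ge u+2$ and $w\ge v+2$, so
$$
R_u\le u(u+1)<R_v\le v(v+1)<w(w-1)<R_w.
$$
From $\psi(u,R_u)\le\psi(u,R_v)$ and $R_u<R_v$ we obtain $K\le R_uR_v/u\le(u+1)R_v$. Now
$$
\psi(w,R_w)-\psi(v,R_v)=(w-v)\left(1-\frac{R_v}{vw}\right)+(R_w-R_v)\left(\frac1w-\frac{K}{R_vR_w}\right).
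$$
The first term is positive because $R_v\le v(v+1)<vw$. The second is positive because
$$
\frac{K}{R_vR_w}<\frac{u+1}{w(w-1)}<\frac1w.
$$
Thus $\varphi(w)>\varphi(v)$, which contradicts the stability of $w$. ∎

### Proof of Proposition 2

The size $m_b$ is the largest stable size not exceeding $N_b$, so it is nondecreasing in $b$. If $b\ge2$, then $m_b+1\le N_b$. Hence $m_b+1$ is not stable, and $m_b$ ends a run.

Let $x$ and $x'$ be optimal for sizes $k<k'$. Adding the two optimality inequalities gives $(1/k-1/k')(1/\delta_x-1/\delta_{x'})\le0$. Hence $\delta_x\ge\delta_{x'}$. ∎

### Proof of Theorem 1

**Notation.** Put $\theta_i=1/\beta_i$ and $\mu_b=am_b$. The *leader* of $B_b$ is $f_b=N_{b-1}+1$. Replace the time $t_i$ by the *lead*
$$
y_i=(t_o-t_i)\,|t_o-t_i|,
$$
so that a larger lead means an earlier arrival. Agent $i$ minimizes the cost $J_i=\theta_i|y_i|+a\rho_i+\ell(k_i,x_i)$.

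Let $O_i$ be $a$ times the number of agents outside the flock of $i$ who outrank $i$. Let $\nu_i$ be $a$ times the number of members of that flock with index at least $i$. Since $a\rho_i=a+O_i+ak_i-\nu_i$,
$$
J_i=\theta_i|y_i|+O_i-\nu_i+a+\varphi(k_i,x_i). \tag{1}
$$

For $i\in B_b$ put
$$
D_i=aN_{b-1}\left(\frac{\beta_{f_b}}{\beta_i}-1\right),\qquad \sigma_i=1-\frac{\beta_{N_b+1}}{\beta_i}>0.
$$
Condition (C) gives
$$
D_i<\gamma_b\quad\text{and}\quad D_i<a\sigma_i. \tag{2}
$$

We write $X\lesssim Y$ if $X\le Y+K\epsilon$ for a constant $K$ that depends only on the parameters of the game. These constants, and all thresholds for "small $\epsilon$", are independent of the history and of the equilibrium.

The *background* of agent $i$ is the function
$$
A_i(y)=a\,\#\{h<i:y_h>y\}.
$$
Backgrounds are nonnegative, nonincreasing and right-continuous, hence lower semicontinuous. For a background $A$ put $w_i(y;A)=\theta_i|y|+A(y)$.

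We define values by backward recursion over the blocks. For $i\in B_q$, let $V_i(A)=\min_{y\ge0}w_i(y;A)$. For $i\in B_b$ with $b<q$, put $j=f_{b+1}$ and let
$$
V_i(A)=\min_{y\ge0}\Big[\theta_iy+\max\{A(y),\;V_j(A)+\mu_b-\theta_jy\}\Big]. \tag{3}
$$
The minima are attained. The second entry of the maximum accounts for deterring the next leader.

The first two lemmas concern these functions only.

**Lemma 1.** *Let $i\in B_b$, and let $j=f_{b+1}$ if $b<q$.*

*(a) Let $y\in\mathbb R$ and $d,e\ge0$, and suppose $U\ge A(y)+d$. If $b<q$, suppose also that $\theta_j|y|+U\ge V_j(A)+\mu_b-e$. Then*
$$
\theta_i|y|+U\ge V_i(A)+\sigma_id-e.
$$

*(b) If $A'\le A+\kappa$ for a constant $\kappa\ge0$, then $V_i(A')\le V_i(A)+\kappa$.*

*(c) Let $\kappa>0$ and $y^*\ge0$. Suppose $w_i(y;A)\ge V_i(A)+\kappa$ for all $y\ge y^*$. Then $A'=A+\kappa\mathbf 1_{\{y<y^*\}}$ satisfies $V_i(A')\ge V_i(A)+\kappa$.*

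*Proof.* (a) If $b=q$, then $\sigma_i=1$ and $V_i(A)\le w_i(|y|;A)\le\theta_i|y|+U-d$. Otherwise, evaluate (3) at $s=|y|+d/\theta_j$. Both entries of the maximum are at most $U-d+e$, and $\theta_is=\theta_i|y|+(1-\sigma_i)d$.

(b) This follows from the definition by backward induction on $b$.

(c) We use backward induction on $b$. The case $b=q$ is immediate. For $b<q$, let $s$ attain the minimum in (3). Then $w_i(s;A)\le V_i(A)$, so $s<y^*$. For $y\ge y^*$,
$$
w_j(y;A)\ge V_i(A)+\kappa+(\theta_j-\theta_i)s\ge V_j(A)+\mu_b+\kappa.
$$
By induction, $V_j(A')\ge V_j(A)+\kappa$. Replacing $A$ by $A'$ therefore raises the bracket in (3) by at least $\kappa$ for $y<y^*$. For $y\ge y^*$, the bracket is at least $w_i(y;A)\ge V_i(A)+\kappa$. ∎

**Lemma 2.** *Let $f=f_b$, $A=A_f$ and $\eta>0$. There is a lead $y^*>0$, different from $y_1,\dots,y_{f-1}$, with the following properties.*

*(a) If $b<q$ and $j=f_{b+1}$, then $w_j(y;A)>V_j(A)+\mu_b+\eta$ for all $y\ge y^*$.*

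*(b) $w_f(y;A)\ge w_f(y^*;A)-\eta$ for all $y\ge y^*$.*

*(c) $w_i(y^*;A)\le V_i(A)+D_i+2\eta$ for all $i\in B_b$.*

*Proof.* We omit the argument $A$. If $b=q$, let $z=0$. Otherwise, let $z$ be the largest $y\ge0$ with $w_j(y)\le V_j+\mu_b+\eta$. It exists because the set of such $y$ is compact and contains a minimizer for $V_j$.

We claim that, for $i\in B_b$,
$$
\min_{y\ge z}w_i(y)\le V_i+\eta. \tag{4}
$$
Let $s$ be a minimizer for $V_i$. If $s\ge z$, use $w_i(s)\le V_i$. If $s<z$, then $b<q$ and
$$
w_i(z)\le V_j+\mu_b+\eta-(\theta_j-\theta_i)z\le V_j+\mu_b+\eta-(\theta_j-\theta_i)s\le V_i+\eta.
$$

Let $y^\circ$ minimize $w_f$ on $[z,\infty)$. Then $\theta_f(y^\circ-z)\le A(z)\le aN_{b-1}$. For every $y\ge z$,
$$
w_i(y)\ge w_f(y^\circ)+(\theta_i-\theta_f)z=w_i(y^\circ)-(\theta_i-\theta_f)(y^\circ-z)\ge w_i(y^\circ)-D_i.
$$
With (4), this gives $w_i(y^\circ)\le V_i+D_i+\eta$.

Choose an unused lead $y^*>y^\circ$ with $\theta_N(y^*-y^\circ)\le\eta$. Then $w_i(y^*)\le w_i(y^\circ)+\eta$ for all $i$, which gives (b) and (c). Part (a) holds because $y^*>z$. ∎

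**The induction statement.** Let $H_b$ be the following assertion. For small $\epsilon$, in every $\epsilon$-SPE and after *every* history of agents $1,\dots,N_{b-1}$, the continuation has two properties.

(i) Each $B_c$ with $c\ge b$ is a flock on route $x(m_c)$. Its lead $Y_c$ is shared by no other agent, and $Y_b>\dots>Y_q$.

(ii) $w_{f_c}(Y_c;A_{f_c})\lesssim V_{f_c}(A_{f_c})$ for all $c\ge b$.

The next two lemmas draw lower bounds from this statement.

**Lemma 3.** *Assume $H_b$. In each such continuation, for $c\ge b$, $i\le f_c$ and $y\ge Y_c$,*
$$
w_{f_c}(y;A_i)\gtrsim V_{f_c}(A_i), \tag{5}
$$
$$
w_{f_c}(y;A_{f_c})\gtrsim w_{f_c}(Y_c;A_{f_c}). \tag{6}
$$

*Proof.* For each $c$, (6) follows from (ii) and from (5) with $i=f_c$. We prove (5) by backward induction on $c$. For $c=q$ it is Lemma 1(a) with $U=A_i(y)$.

Let $c<q$ and $j=f_{c+1}$. The function $A_j-A_i$ counts agents $i,\dots,j-1$, who include all of $B_c$. Since $Y_{c+1}<Y_c\le y$, its value at $Y_{c+1}$ exceeds its value at $y$ by at least $\mu_c$. Applying (6) and then (5), both for $c+1$, gives
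$$
w_j(y;A_i)\gtrsim w_j(Y_{c+1};A_i)+\mu_c\gtrsim V_j(A_i)+\mu_c.
$$
Now apply Lemma 1(a) with $U=A_i(y)$ and $d=0$. ∎

**Lemma 4.** *Let $b<q$ and $j=f_{b+1}$, and assume $H_{b+1}$. Let agents $1,\dots,N_b$ act arbitrarily and let the others follow the equilibrium. Then every $i\in B_b$ satisfies*
$$
\theta_j|y_i|+O_i-\nu_i\gtrsim V_j(A_i).
$$

*Proof.* Put $y=y_i$, $W=O_i-\nu_i$ and $M_c=\mu_{b+1}+\dots+\mu_{c-1}$. By (i), no later block has lead $y$. Hence $\nu_i\le\mu_b\le\mu_c$ for all $c>b$.

Let $c^*$ be the first $c>b$ with $Y_c<y$, or $q+1$ if there is none. We prove
$$
\theta_{f_c}|y|+W-M_c\gtrsim V_{f_c}(A_i) \tag{7}
$$
for $c=\min\{c^*,q\},\dots,b+1$, in decreasing order. The case $c=b+1$ is the lemma.

First let $c=c^*\le q$. The flock of $i$ and the blocks $B_{b+1},\dots,B_{c-1}$ all arrive before $B_c$. Therefore
$$
A_{f_c}(Y_c)\ge A_i(Y_c)+\nu_i+M_c.
$$
Also $A_{f_c}(y)\le O_i$. By (6) and (5),
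$$
\theta_{f_c}|y|+O_i\gtrsim w_{f_c}(Y_c;A_i)+\nu_i+M_c\gtrsim V_{f_c}(A_i)+\nu_i+M_c,
$$
which is (7).

Now let $c<c^*$. The blocks $B_{b+1},\dots,B_c$ arrive before $i$, so $O_i\ge A_i(y)+M_c+\mu_c$. Thus $U=W-M_c\ge A_i(y)$. If $c<q$, then (7) for $c+1$ reads
$$
\theta_{f_{c+1}}|y|+U\gtrsim V_{f_{c+1}}(A_i)+\mu_c.
$$
Lemma 1(a) with $d=0$ gives (7) for $c$. ∎

**The induction step.** We prove $H_b$, assuming $H_{b+1}$ if $b<q$. Fix a history of agents $1,\dots,N_{b-1}$. Put $f=f_b$, $m=m_b$, $A=A_f$, and $j=f_{b+1}$ if $b<q$. Whatever the members of $B_b$ do, no later agent joins them, so their flocks have size at most $N_b$.

Let $\eta=K_1\epsilon$, where $K_1\ge1$ is a valid constant for part (ii) of $H_{b+1}$. If $b=q$, take $K_1=1$. Take $y^*$ from Lemma 2, and call $(y^*,x(m))$ the *reference action*.

*Step 1: If all of $B_b$ takes the reference action, no later block overtakes it.*

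Suppose $b<q$. Then $A\le A_j\le A+\mu_b$. By (ii) and Lemma 1(b),
$$
w_j(Y_{b+1};A)\le V_j(A)+\mu_b+\eta.
$$
Lemma 2(a) forces $Y_{b+1}<y^*$, and the other blocks arrive later still.

For $i\in B_b$ put $\kappa_i=a(i-f)$. By (1), whether or not $b<q$, the cost of $i$ is
$$
J_i^*=w_i(y^*;A)-(\mu_b-\kappa_i)+a+\varphi(m). \tag{8}
$$

*Step 2: If $f<i\le N_b$ and agents $f,\dots,i-1$ have taken the reference action, then so does $i$.*

We use backward induction on $i$. If $i$ takes the reference action, the rest of the block follows, and its cost is $J_i^*$.

Suppose it takes another action $(y,x)$ and ends in a flock of size $k$. Put $U=O_i-\nu_i+\mu_b-\kappa_i$. By (1) and (8),
$$
J_i-J_i^*=\theta_i|y|+U-w_i(y^*;A)+\varphi(k,x)-\varphi(m). \tag{9}
$$
Since $\nu_i\le\mu_b-\kappa_i$, we have
$$
U\ge O_i\ge A_i(y)=A(y)+\kappa_i\mathbf 1_{\{y<y^*\}}.
$$
If $b<q$, Lemmas 2(a) and 1(c) give $V_j(A_i)\ge V_j(A)+\kappa_i$. Lemma 4 then gives $\theta_j|y|+U\gtrsim V_j(A)+\mu_b$. We may therefore apply Lemma 1(a) in (9). Together with Lemma 2(c), it yields
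$$
J_i-J_i^*\gtrsim\varphi(k,x)-\varphi(m)+\sigma_i\kappa_i\mathbf 1_{\{y<y^*\}}-D_i.
$$

There are three cases.

- If $(k,x)\ne(m,x(m))$, then $J_i-J_i^*\gtrsim\gamma_b-D_i$.
- If $(k,x)=(m,x(m))$ and $y<y^*$, then $J_i-J_i^*\gtrsim a\sigma_i-D_i$.
- If $(k,x)=(m,x(m))$ and $y>y^*$, the flock has $m$ members and does not contain $f$. It therefore contains an agent who moved before $B_b$, so $A(y^*)\ge A(y)+a$. Lemma 2(b) gives $\theta_f(y-y^*)\ge a-\eta$. By (9) and Lemma 2(b) again,
$$
J_i-J_i^*\ge w_i(y;A)-w_i(y^*;A)\ge(\theta_i-\theta_f)(y-y^*)-\eta\gtrsim a\left(\frac{\theta_i}{\theta_f}-1\right).
$$

By (2) and $\theta_i>\theta_f$, each of the three bounds is a positive constant. For small $\epsilon$, every other action thus costs more than $J_i^*+\epsilon$. Hence $i$ takes the reference action.

*Step 3: The leader's equilibrium action satisfies $H_b$.*

By Steps 1 and 2, the leader can secure the cost $J_f^*$. Since $D_f=0$, Lemma 2(c) gives
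$$
J_f^*\lesssim V_f(A)-\mu_b+a+\varphi(m).
$$
Let its equilibrium action be $(y,x)$, leading to a flock of size $k$. Put $U=O_f-\nu_f+\mu_b$ and
$$
d=U-A(y)=\big(O_f-A(y)\big)+(\mu_b-\nu_f).
$$
Both summands are nonnegative multiples of $a$.

From $J_f\le J_f^*+\epsilon$ and (1),
$$
\theta_f|y|+U+\varphi(k,x)-\varphi(m)\lesssim V_f(A). \tag{10}
$$
On the other hand, Lemma 1(a), with Lemma 4 if $b<q$, gives $\theta_f|y|+U\gtrsim V_f(A)+\sigma_fd$. Hence
$$
\sigma_fd+\varphi(k,x)-\varphi(m)\lesssim0.
$$
For small $\epsilon$, this forces $d=0$ and $(k,x)=(m,x(m))$.

Since $\nu_f=\mu_b$ and $k=m$, the leader's flock is exactly $B_b$. Since $O_f=A(y)$, no earlier mover shares its lead and no later mover has a larger lead. By $H_{b+1}$, no later block shares its lead either. This proves (i). Finally $U=A(y)$, so (10) is (ii) for $c=b$. The induction is complete.

**Arrival times.** The assertion $H_1$ gives parts 1 and 2 of the theorem. Put $Y_q^*=0$ and $Y_b^*=Y_{b+1}^*+\mu_b\beta_{f_{b+1}}$. For the zero background, (3) gives $V_{f_b}(0)=\theta_{f_b}Y_b^*$ by backward induction.

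Inequality (5) with $i=1$ gives $|Y_b|\gtrsim Y_b^*$. On the equilibrium path, $A_{f_b}(Y_b)=aN_{b-1}$, and $A_{f_b}\le aN_{b-1}$ everywhere. So (ii) and Lemma 1(b) give $|Y_b|\lesssim Y_b^*$.

In particular $Y_q=O(\epsilon)$. For $b<q$ we have $Y_b>Y_q$ and $Y_b^*>0$, so $Y_b$ is positive for small $\epsilon$. Thus $Y_b=Y_b^*+O(\epsilon)$ for all $b$, which gives part 3. ∎

### Proof of Corollary 1

By Theorem 1 and Proposition 2, every flock has size $m_1$, $u$ or $v$, and its size determines its route. Three routes require flocks of sizes $m_1<u<v$. Then $u\ge2$ and $v\ge u+2$, so $N\ge1+2+4=7$. The example in Section III attains this. ∎

### Proof of Proposition 3

(1) Let $\xi\le1/2$ and $s=\xi^{N-N_b}\le1$. The left side of (C) is at most $N\xi s/(1-\xi s)\le2N\xi s$. For every $b$, including $b=q$,
$$
1-\frac{\beta_{N_b+1}}{\beta_{N_b}}=\frac{s(1-\xi)}{1-\xi s}\ge\frac s2.
$$
So (C) holds once $2N\xi<\min\{1/2,\ \min_b\gamma_b/a\}$.

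(2) Take an $\epsilon'$-SPE of the game in part (1), with $\epsilon'\le1$ small enough for Theorem 1. Lead $0$ is always available. Hence, after any history, the mover's equilibrium cost is at most
$$
L=aN+\max_{k\le N,\,x}\ell(k,x)+1.
$$
The costs $J_i^0$ of the game with equal strengths satisfy $(1-\xi)J_i\le J_i^0\le J_i$ at every action profile. The same strategies therefore form an $(\epsilon'+\xi L)$-SPE of that game. Choose $\xi$, and then $\epsilon'$, so that $\epsilon'+\xi L\le\epsilon$. ∎

### Proof of Proposition 4

If $N$ is stable, then $q=1$ and (C) holds, so Theorem 1 applies.

For part 2, let the stable sizes below $N$ be $1,\dots,m$. Then $\varphi(1)>\dots>\varphi(m)$, and $\varphi(m)$ is the minimum of $\varphi(k)$ over $k\le N$. By (G), $g=\varphi(N)-\varphi(m)>0$.

Put $h_i=N-i+1$ and $\hat J_i=J_i+a(N-i)$. By (1),
$$
\hat J_i\ge\theta_i|y_i|+O_i+\varphi(k_i,x_i),
$$
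with equality if all later agents belong to the flock of $i$.

Suppose all agents form one flock with lead $y$, and put $y^+=\max\{y,0\}$. Then $\hat J_i\ge\theta_iy^++\varphi(m)+g$ for every $i$. Call an agent $i>N-m$ *tempted* if
$$
a(i-1)+\varphi(h_i)\le\theta_iy^++\varphi(m)+3\epsilon.
$$

**Case 1: Some agent $i$ is tempted.** Since $i\ge2$, we have $\theta_iy^+\ge a-3\epsilon>0$, so $y>0$. Let $i$ deviate to lead $0$ and route $x(h_i)$.

We show by backward induction that each $j>i$ copies this action if agents $i,\dots,j-1$ have taken it. Copying gives $\hat J_j=a(i-1)+\varphi(h_i)$. The other actions are of two kinds.

- A lead below $y$ gives a flock of fewer than $h_i$ agents, behind agents $1,\dots,i-1$. So $\hat J_j\ge a(i-1)+\varphi(h_i-1)$.
- A lead of at least $y$ gives $\hat J_j\ge\theta_jy+\varphi(m)$. This exceeds the value of copying by at least $(\theta_j/\theta_i-1)(a-3\epsilon)-3\epsilon$.

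For small $\epsilon$, both are worse than copying by more than $\epsilon$. So all later agents copy, and $i$ gains at least $g-3\epsilon>\epsilon$.

**Case 2: No agent is tempted.** Let $i=N-m+1$ deviate to route $x(m)$ and a lead $y^\circ>y^+$ with $\theta_N(y^\circ-y^+)\le\epsilon$.

In the same induction, copying gives $\hat J_j\le\theta_jy^++\varphi(m)+\epsilon$. The other actions are of three kinds.

- A lead above $y$ gives a flock of fewer than $m$ agents. So $\hat J_j\ge\theta_jy^++\varphi(m-1)$.
- At lead $y$, agent $i$ outranks $j$ from another flock. So $\hat J_j\ge\theta_jy^++a+\varphi(m)$.
- A lead below $y$ gives $\hat J_j\ge a(j-1)+\varphi(h_j)>\theta_jy^++\varphi(m)+3\epsilon$.

Again all later agents copy, and $i$ gains at least $g-\epsilon>\epsilon$.

Both cases contradict the definition of an $\epsilon$-SPE. ∎

### Proof of Proposition 5

The proof of Theorem 1 does not use the form of $\ell$, so it suffices to count the sizes in the greedy partition. Suppose $M$ agents remain and size $m$ is selected. This size is selected repeatedly until $M'=M\bmod m$ agents remain. Since $M'\le m-1$ and $M'\le M-m$, we have $M'+1\le(M+1)/2$. Hence there are at most $\log_2(N+1)$ sizes, and at most that many routes.

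For sharpness, let $N=2^n-1$, $s_x=2^{n-x}$ and $0<\zeta<a/(nN)$. Put
$$
C_x=2a(N-s_x)+x\zeta,\qquad Q_x=as_x^2.
$$
Travel cost increases with $x$ and risk decreases with $x$, as in the original model. We have
$$
\varphi(k,x)=2aN+x\zeta+\frac{a(k-s_x)^2}{k}.
$$
For $k\le N$, the last term is either $0$ or larger than $n\zeta$. So the unique minimizer over $k\le M$ is $(s_x,x)$, where $s_x$ is the largest power of two not exceeding $M$. Thus (G) holds, and the blocks have sizes $1,2,4,\dots,2^{n-1}$, each with its own route. The strengths of Proposition 3(1) satisfy (C), so all $n$ routes are used. ∎
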